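# The Last Iterate of Analog Gradient Descent Loses a Logarithm under Every Fading Distribution, and under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gradient-Based Multiple Access (GBMA), the algorithm of Sery and Cohen in which wireless nodes send analog gradients over a fading multiple access channel (MAC) without power control. For smooth convex losses, their analysis bounds the error at iteration $k$ by the centralized rate plus a floor that does not depend on $k$. We show that the worst-case floor is larger by a factor $\Theta(\log k)$. The lower bound holds for every fixed admissible stepsize, every fading distribution with positive finite variance, and all sufficiently large networks. The algorithm starts at a minimizer, and the local losses differ only by linear terms. The result follows from a statement about ordinary gradient descent: at a fixed stepsize, the logarithm in last-iterate bounds is necessary even when the gradient noise is additive, i.i.d. and Gaussian.

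## I. Introduction

Consider $N$ wireless nodes, each holding a loss $f_n$, and a network edge that wishes to solve

$$\min_{\boldsymbol\theta\in\mathbb R^d}F(\boldsymbol\theta),\qquad F=\frac1N\sum_{n=1}^N f_n. \tag{1}$$

Under GBMA [1], the nodes transmit their gradients simultaneously, and the edge takes a step of constant size along the received sum. The channel gains are not compensated, so fading acts as gradient noise.

### A. Error Floors in Learning over MAC

For smooth convex losses, [1, Thm. 2(b)] states that this noise adds at most the stepsize times its variance to the error of the current iterate, however long the algorithm runs.

General last-iterate bounds for stochastic gradient descent (SGD) contain an extra factor $\log k$. There is reason to hope that GBMA avoids it. The gains are i.i.d. over time, so they cannot aim at a particular iteration. In a large network their combined effect is also nearly Gaussian. We ask whether this structure is enough.

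### B. Main Results

**Gaussian Noise:** For every fixed stepsize $\beta\le 1/L$, we construct an $L$-smooth convex function on which gradient descent with additive i.i.d. Gaussian noise of total variance $\sigma^2$ has error $\Omega(\beta\sigma^2\log k)$ at iteration $k$. This holds with high probability, starting from a minimizer (Theorem 1).

**Fading Channels:** The same loss occurs under GBMA for every nondegenerate fading distribution with finite variance, including Rayleigh (Theorem 2). The examples satisfy the hypotheses of [1, Thm. 2(b)], so that bound does not hold with any constant in front of its floor. A standard argument gives a matching upper bound (Theorem 3).

### C. Related Work

An accelerated version of GBMA was analyzed in [2], and information-theoretic limits of optimization over a Gaussian channel were obtained in [3].

The logarithmic last-iterate upper bound is due to Shamir and Zhang [4]. It was extended to smooth losses in [5], and to noise bounded only at the optimum in [6]–[8]. Whether logarithmic factors are necessary for smooth losses is raised in [7], [8].

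The closest lower bounds use features that are absent here. Those of Harvey et al. [9] and Zamani and Glineur [10] use nonsmooth objectives. The smooth worst case of Grimmer and Shen [11] perturbs a different prescribed coordinate at each iteration, so its noise distribution changes with time. In dimension one, Beretta et al. [12] obtain a logarithm for general noise of bounded variance, and prove that additive i.i.d. noise removes it at constant stepsizes of order $k^{-1/2}$. It returns for decreasing stepsizes [13]. We know of no earlier logarithmic lower bound for i.i.d. Gaussian noise at a fixed stepsize.

Our construction borrows three ideas. From [9] we take the use of a maximum of functions to prescribe a trajectory, with coordinates that rise and then descend slowly. Prescribing the gradients of a smooth convex function follows convex interpolation [14]. Recovering a vector from a third-order tensor follows Jennrich's uniqueness argument [15].

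*Notations:* Vectors and operators are in boldface. Norms of operators and tensors are Hilbert–Schmidt norms. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## II. System Model and Problem Statement

We use the model of [1]. The losses $f_n$ are convex and satisfy $\|\nabla f_n\|^2\le B(N)$ everywhere. Their average $F$ is $L$-smooth and has a minimizer $\boldsymbol\theta^*$. GBMA performs

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\beta\Big(\frac1N\sum_{n=1}^Nh_{n,t}\nabla f_n(\boldsymbol\theta_t)+\mathbf w_t\Big). \tag{2}$$

The gains $h_{n,t}\ge0$ are i.i.d., with mean $\mu_h$ and variance $\sigma_h^2$. The receiver noise $\mathbf w_t\sim\mathcal N\big(0,\frac{\sigma_w^2}{E_NN^2}\mathbf I\big)$ is i.i.d. and independent of the gains, and $E_N$ is the energy coefficient. Put

$$r_0=\|\boldsymbol\theta_0-\boldsymbol\theta^*\|,\qquad \sigma^2=\frac{B(N)\sigma_h^2}{N}+\frac{d\sigma_w^2}{E_NN^2}.$$

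For $\beta<1/(L\mu_h)$, the bound stated in [1, Thm. 2(b)] is

$$\mathbb E[F(\boldsymbol\theta_k)]-F(\boldsymbol\theta^*)\le\frac{r_0^2}{2\beta\mu_hk}+\frac{\beta\sigma^2}{\mu_h}, \tag{3}$$

under the condition

$$\mathbb E\|\nabla F(\boldsymbol\theta_t)\|^2>\frac{d\sigma_w^2}{E_NN^2},\qquad t=1,\dots,k. \tag{4}$$

Our goal is the correct order in $k$ of the last term of (3).

## III. Outline of the Construction

This section is informal, and the proofs are in the Appendix. In high dimension, successive noise vectors $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ are nearly orthonormal. We use no other property of the noise. The objective is a sum $F_1+F_2$ of two rotation-invariant convex functions.

The *conversion stage* $F_1$ stores filtered noise in two vectors and a third-order tensor. These determine the latest noise vector in a Lipschitz manner. As a result, a gradient step can add exactly $\boldsymbol\xi_t\boldsymbol\xi_t^T$ to a matrix variable, creating one new eigenvalue per iteration.

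The *counting stage* $F_2$ passes these eigenvalues to further matrices, each of which starts collecting at its own time. Their ranks count iterations, and a convex function can read the ranks through sums of largest eigenvalues. This provides a clock that becomes sharper as iteration $k$ approaches. Each time the remaining time halves, the clock lifts a new group of coordinates, which adds a constant to the loss.

## IV. Preliminaries

We first normalize. Replacing $(f_n,h_{n,t},\mathbf w_t)$ by $(\beta\mu_hf_n,\,h_{n,t}/\mu_h,\,\beta\mathbf w_t)$ gives the same iterates with $\beta=\mu_h=1$, and multiplies all terms of (3) by $\beta\mu_h$. The smoothness constant becomes

$$\ell=\beta\mu_hL\in(0,1].$$

Replacing $(f_n,\mathbf w_t,\boldsymbol\theta_0)$ by $(\lambda^2f_n(\cdot/\lambda),\lambda\mathbf w_t,\lambda\boldsymbol\theta_0)$ preserves $\ell$, and multiplies the error and both parts of $\sigma^2$ by $\lambda^2$. Below, $c,C>0$ and the constants in $O(\cdot)$ depend only on $\ell$.

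The next two lemmas are standard and hold in any Hilbert space [16].

**Lemma 1.** *Let $f$ be convex and $1$-smooth, and let $\mathbf x^+=\mathbf x-\nabla f(\mathbf x)$. Then $\mathbf x\mapsto\mathbf x^+$ is nonexpansive, and*

$$\langle\nabla f(\mathbf x)-\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle\ge\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|^2,$$

$$2\big(f(\mathbf x^+)-f(\mathbf y)\big)\le\|\mathbf x-\mathbf y\|^2-\|\mathbf x^+-\mathbf y\|^2.$$

**Lemma 2.** *Let $\Phi$ be convex and $G$-Lipschitz. Its Moreau envelope $\Phi^\sharp(\mathbf x)=\min_{\mathbf y}\{\Phi(\mathbf y)+\frac\ell4\|\mathbf x-\mathbf y\|^2\}$ is convex, $G$-Lipschitz and $(\ell/2)$-smooth, with the same infimum and minimizers. It satisfies $\Phi-G^2/\ell\le\Phi^\sharp\le\Phi$. If $\mathbf g\in\partial\Phi(\mathbf y)$, then $\nabla\Phi^\sharp(\mathbf y+2\mathbf g/\ell)=\mathbf g$.*

Let $\mathcal H$ be the space of square-summable real sequences, and $\mathcal S$ the space of symmetric Hilbert–Schmidt operators on $\mathcal H$. For $\mathbf A\in\mathcal S$, let $S_n(\mathbf A)=\sup\operatorname{tr}(\mathbf P\mathbf A)$, where $\mathbf P$ ranges over orthogonal projections of rank $n$.

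**Lemma 3 (Ky Fan).** *The function $S_n$ is convex, nonnegative and $\sqrt n$-Lipschitz. It equals the sum of the $n$ largest positive eigenvalues, or of all of them if there are fewer.*

A *frame* is an orthonormal sequence $\eta=(\boldsymbol\eta_0,\boldsymbol\eta_1,\dots)$ in $\mathcal H$. A function of several tensors over $\mathcal H$ is *invariant* if it is unchanged when one orthogonal map of $\mathcal H$ is applied to all of them.

## V. Performance Analysis

### A. Analyzing the Case of Additive Gaussian Noise

**Theorem 1.** *Let $0<\beta\le1/L$ and $\sigma>0$. There are $c>0$ and $k_0$, depending only on $\beta L$, such that the following holds for every $k\ge k_0$. There exist a dimension $d$ polynomial in $k$, a convex, Lipschitz and $L$-smooth $F:\mathbb R^d\to\mathbb R$ with a minimizer $\boldsymbol\theta^*$, and a covariance $\boldsymbol\Sigma$ of trace $\sigma^2$, for which the iterates*

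$$\boldsymbol\theta_0=\boldsymbol\theta^*,\qquad\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\beta\big(\nabla F(\boldsymbol\theta_t)+\mathbf n_t\big),\qquad\mathbf n_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\boldsymbol\Sigma),$$

*satisfy, with probability at least $1-1/k$,*

$$F(\boldsymbol\theta_k)-F(\boldsymbol\theta^*)\ge c\,\beta\sigma^2\ln k.$$

*Moreover, $\boldsymbol\Sigma$ is a multiple of an orthogonal projection, and $\mathbb E\|\nabla F(\boldsymbol\theta_t)\|^2>0$ for all $t\ge1$.*

The proof occupies Appendices A–D.

### B. Analyzing the Case of Fading Channels

**Theorem 2.** *Fix any fading distribution with $0<\sigma_h^2<\infty$, and any $0<\beta\le1/(L\mu_h)$. There are $c>0$ and $k_0$, depending only on $\beta\mu_hL$, such that for each $k\ge k_0$ there is a dimension $d$ with the following property. If $NE_NB(N)\to\infty$, then for all sufficiently large $N$ there are convex $L$-smooth losses $f_1,\dots,f_N$ on $\mathbb R^d$ such that:*

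*a) The losses differ only by linear terms, and $\|\nabla f_n\|^2\le B(N)$.*

*b) GBMA started at a minimizer $\boldsymbol\theta^*$ satisfies (4), and*

$$\mathbb E[F(\boldsymbol\theta_k)]-F(\boldsymbol\theta^*)\ge c\,\frac{\beta\sigma^2}{\mu_h}\ln k.$$

See Appendix E for the proof. The next result applies the argument of [4], and is included to show that the order is exact.

**Theorem 3.** *In the model of Section II, if $0<\beta\le1/(L\mu_h)$, then with or without (4),*

$$\mathbb E[F(\boldsymbol\theta_k)]-F(\boldsymbol\theta^*)\le\frac{r_0^2}{2\beta\mu_hk}+\frac{\beta\sigma^2}{\mu_h}(1+\ln k).$$

*The average of $\boldsymbol\theta_1,\dots,\boldsymbol\theta_k$ satisfies (3).*

See Appendix F for the proof.

### C. Discussion on the Main Theorems

**1) Consequences for GBMA.** The worst-case floor has order $(\beta\sigma^2/\mu_h)\log k$. The proof in [1] bounds the average error and then appeals to monotonicity of the errors. Condition (4) gives monotonicity for equal gains, but it does not control the fading distortion.

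The assumption $NE_NB(N)\to\infty$ says that fading dominates the receiver noise. It allows $E_N=N^{\epsilon-2}$ with $B(N)=N^{1-\epsilon/2}$, which lies within the scaling laws of [1]. Those laws remain valid for fixed $k$, by Theorem 3. A floor that is uniform in $k$ is obtained if the edge outputs the averaged iterate.

**2) A single objective with unbounded error.** The objective in Theorem 1 depends on $k$. In a Hilbert space, one objective suffices. Take the direct sum, over large $j$, of the examples for $k_j=\lceil e^{j^3}\rceil$, rescaled by $\lambda=1/j$. The sum is convex and $L$-smooth, and its Gaussian noise has finite total variance. Its expected error at iteration $k_j$ is $\Omega(j)$, so it has no error floor at all.

**3) Scope.** The examples are high-dimensional worst cases, and the constant $c$ is small. It depends on $\beta\mu_hL$, so we make no claim for stepsizes that shrink with $k$. The covariance in Theorem 1 is not a multiple of the identity. We leave open whether white noise alone can cause the logarithm when (4) is dropped.

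## VI. Conclusion

We determined the order in $k$ of the worst-case error floor of GBMA for smooth convex losses. It grows logarithmically for every fixed admissible stepsize and every nondegenerate fading distribution with finite variance. Averaging over many nodes makes the distortion Gaussian, but this does not remove the logarithm.

## VII. Appendix

Throughout, $\beta=\mu_h=1$ and $L=\ell$.

### A. The Conversion Stage

Let $\mathcal E_1=\mathcal H\oplus\mathcal H\oplus\mathcal H^{\otimes3}$.

**Lemma 4.** *There are a map $\eta\mapsto\mathbf p(\eta)\in\mathcal E_1$ on frames with $\|\mathbf p(\eta)\|\le C$, a map $\mathbf J\boldsymbol\xi=(c_1\boldsymbol\xi,c_2\boldsymbol\xi,0)$ with $c_1,c_2>0$, and a function $F_1$ on $\mathcal E_1\oplus\mathcal S$, all depending only on $\ell$, such that:*

*(i) $F_1$ is invariant, convex, $C$-Lipschitz and $(\ell/2)$-smooth, with $F_1\ge F_1(0)=0$. The $\mathcal E_1$-components of its minimizers form a bounded set.*

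*(ii) If $\eta^+=(\boldsymbol\xi,\boldsymbol\eta_0,\boldsymbol\eta_1,\dots)$ is a frame, $\mathbf X\succeq0$ and $\mathbf X\boldsymbol\eta_0=0$, then*

$$(\mathbf p(\eta),\mathbf X)-\nabla F_1(\mathbf p(\eta),\mathbf X)+(\mathbf J\boldsymbol\xi,0)=\big(\mathbf p(\eta^+),\,\mathbf X+\boldsymbol\eta_0\boldsymbol\eta_0^T\big).$$

*Proof. Step 1: a filter.* Put $\gamma=\ell/128$, $\rho=1-\gamma$ and $\chi=(1+3\rho^2)/(\rho-\rho^3)$. For a frame $\eta$, define

$$\mathbf v_j=\sqrt{1-\rho^2}\sum_{m\ge0}\rho^m\boldsymbol\eta_{j+m},\qquad\mathbf W=\sum_{j\ge1}\rho^{j-1}\mathbf v_j^{\otimes3}.$$

Then $\langle\mathbf v_j,\mathbf v_m\rangle=\rho^{|j-m|}$. For a small $\delta>0$, set

$$\mathbf q(\eta)=\Big(\mathbf v_0,\ \ \delta\chi\mathbf v_0-3\delta\sum_{j\ge1}\rho^{3j-1}\mathbf v_j,\ \ \delta\mathbf W\Big),$$

$$Q(\mathbf v,\mathbf u,\mathbf Z)=\tfrac{\gamma+\delta^2\chi}2\|\mathbf v\|^2+\tfrac{1-\rho^3}2\|\mathbf u\|^2+\tfrac\gamma2\|\mathbf Z\|^2-\delta\langle\mathbf u,\mathbf v\rangle-\delta\langle\mathbf Z,\mathbf v^{\otimes3}\rangle.$$

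At $(\mathbf v,\mathbf u,\mathbf Z)=\mathbf q(\eta)$ we have $\mathbf Z(\mathbf v,\mathbf v,\cdot)=\delta\sum_{j\ge1}\rho^{3j-1}\mathbf v_j$, and therefore $\nabla_{\mathbf v}Q=\gamma\mathbf v$. Hence

$$\mathbf q-\nabla Q(\mathbf q)=\big(\rho\mathbf v,\ \rho^3\mathbf u+\delta\mathbf v,\ \rho\mathbf Z+\delta\mathbf v^{\otimes3}\big).$$

The frame $\eta^+$ has $\mathbf v_0^+=\rho\mathbf v_0+\sqrt{1-\rho^2}\,\boldsymbol\xi$ and $\mathbf v_{j+1}^+=\mathbf v_j$. Since $\chi\rho-3\rho^2=\chi\rho^3+1$, we obtain

$$\mathbf q(\eta^+)=\mathbf q(\eta)-\nabla Q(\mathbf q(\eta))+\sqrt{1-\rho^2}\,(\boldsymbol\xi,\delta\chi\boldsymbol\xi,0). \tag{5}$$

Fix $\delta\le\gamma$ so small that $\frac\gamma2\mathbf I\preceq\nabla^2Q\preceq4\gamma\mathbf I$ on the convex set $\{\|\mathbf v\|\le1,\|\mathbf Z\|\le1\}$. This set contains every $\mathbf q(\eta)$.

*Step 2: the state determines the latest input.* For two frames, let $\Delta=\|\mathbf q(\eta)-\mathbf q(\eta')\|$. We claim that

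$$\|\boldsymbol\eta_0-\boldsymbol\eta_0'\|\le C\Delta. \tag{6}$$

We may assume that $\Delta$ is below a small constant. The vectors $\mathbf v_j^*=(\boldsymbol\eta_j-\rho\boldsymbol\eta_{j-1})/\sqrt{1-\rho^2}$ have bounded norms, and $\langle\mathbf v_j^*,\mathbf v_m\rangle=\mathbf 1_{\{j=m\}}$ for $j,m\ge1$. Contracting $\mathbf W-\mathbf W'$ with $\mathbf v_1^*$ gives

$$\mathbf v_1^{\otimes2}=\sum_{j\ge1}\alpha_j(\mathbf v_j')^{\otimes2}+O(\Delta),\qquad\alpha_j=\rho^{j-1}\langle\mathbf v_1^*,\mathbf v_j'\rangle.$$

Thus $\sum_j|\alpha_j|\ge1/2$. As $|\alpha_j|\le C\rho^j$, some $j$ has $|\alpha_j|\ge c$. Contracting again, with $(\mathbf v_j')^*$, shows that $\alpha_j\mathbf v_j'$ is within $O(\Delta)$ of a multiple of $\mathbf v_1$. Both vectors have unit length, so $\mathbf v_j'=\pm\mathbf v_1+O(\Delta)$.

Taking the inner product with $\mathbf v_0'=\mathbf v_0+O(\Delta)$ gives $\rho^j=\pm\rho+O(\Delta)$. This forces $j=1$ and the plus sign. Now (6) follows from $\boldsymbol\eta_0=(\mathbf v_0-\rho\mathbf v_1)/\sqrt{1-\rho^2}$.

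*Step 3: interpolation.* For a large constant $R$, let $\mathbf p=R\mathbf q$. Consider all pairs

$$\mathbf x=(\mathbf p(\eta),\mathbf X),\qquad\mathbf g=\big(R\nabla Q(\mathbf q(\eta)),\,-\boldsymbol\eta_0\boldsymbol\eta_0^T\big),$$

with $\mathbf X\succeq0$ and $\mathbf X\boldsymbol\eta_0=0$. Neither $Q(\mathbf q(\eta))$ nor $\Gamma=\|\mathbf g\|$ depends on the frame. For two such pairs, the Hessian bounds and (6) give

$$\langle\mathbf g,\mathbf x-\mathbf x'\rangle\ge\tfrac\gamma4R^2\Delta^2+\boldsymbol\eta_0^T\mathbf X'\boldsymbol\eta_0\ge\tfrac\gamma4R^2\Delta^2,$$

$$\tfrac2\ell\langle\mathbf g,\mathbf g-\mathbf g'\rangle=\tfrac1\ell\|\mathbf g-\mathbf g'\|^2\le\tfrac\gamma8R^2\Delta^2+C\Delta^2.$$

Choose $R$ with $\gamma R^2/8\ge C$. Let $\mathcal D$ be the closed convex hull of the points $\mathbf x-2\mathbf g/\ell$. The two inequalities show that $\mathbf g$ is an outer normal of $\mathcal D$ at $\mathbf x-2\mathbf g/\ell$.

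Define $F_1=(\Gamma\operatorname{dist}(\cdot,\mathcal D))^\sharp$. Lemma 2 gives $\nabla F_1(\mathbf x)=\mathbf g$, which together with (5) proves (ii). The set $\mathcal D$ is invariant and has bounded $\mathcal E_1$-components. It contains $0$, as is seen by taking $\mathbf X=0$ and averaging over many mutually orthogonal frames. This proves (i). $\square$

### B. A Kernel Inequality

Let $M\ge2$ be an integer. The variable $s\in[1/M,1]$ will represent the remaining time. For $i=0,\dots,\lfloor M^2\ln M\rfloor$, put $z_i=e^{-i/M^2}$. Call $i$ *active* at $s$ if $s\le z_i$. For active $i$, with $\omega=s/z_i$ and a small $\epsilon>0$, define

$$a_i(s)=\frac\epsilon M\omega^2,\qquad b_i(s)=-\frac{3\epsilon}{4M}\omega,\qquad\phi_i(s)=\frac\epsilon M\sqrt{\frac{z_i}{80}}\,(1+\omega-2\omega^2).$$

Add one index $*$, with $z_*=1$, $a_*(s)=4\epsilon(1+s)$ and $b_*=\phi_*=0$. The resulting index set $\mathcal I$ has at most $M^3$ elements.

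A dot denotes the derivative of these formulas in $s$. For inactive $i$, all these quantities and their derivatives are set to zero. Note that $a_i,\dot a_i\ge0\ge b_i$ and $\phi_i(z_i)=0$. Summing geometric series gives

$$\|\mathbf a\|,\|\mathbf b\|\le C\epsilon,\qquad\|\dot{\mathbf a}\|,\|\dot{\boldsymbol\phi}\|\le CM.$$

Write $\mathbf a=\mathbf a(s)$, $\mathbf a'=\mathbf a(s')$, and so on. Define

$$K_0(s,s')=-\tfrac12\langle\mathbf a,\mathbf a'\rangle+\tfrac12\big(\langle\mathbf b,\mathbf a'\rangle-\langle\mathbf a,\mathbf b'\rangle\big)+\sum_{i\in\mathcal I}\dot a_ia_i'\big(z_i-\max(s,s')\big),$$

$$K(s,s')=K_0(s,s')+\langle\dot{\boldsymbol\phi},\boldsymbol\phi'\rangle,\qquad V(s)=\epsilon^2\Big(\frac1{80}\ln\frac1s-20s^2\Big).$$

Geometric summation also gives $|K_0|\le C\epsilon^2$.

**Lemma 5.** *For all $s,s'\in[1/M,1]$,*

$$K(s,s')-K(s,s)\le V(s')-V(s)+C\epsilon^2/M^2. \tag{7}$$

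*Proof.* An index $i\ne*$ contributes $\epsilon^2M^{-2}\kappa(s/z_i,s'/z_i)$ to $K(s,s')$. Here $\kappa$ vanishes outside $[0,1]^2$, and on that square

$$\kappa(\omega,\omega')=-\tfrac12\omega^2\omega'^2+\tfrac38\omega\omega'(\omega-\omega')+2\omega\omega'^2\big(1-\max(\omega,\omega')\big)+\tfrac1{80}(1-4\omega)(1+\omega'-2\omega'^2).$$

Put $\psi(z)=\kappa(s/z,s'/z)-\kappa(s/z,s/z)$. Its total variation is bounded by an absolute constant. Comparing a Riemann sum in $\ln z$ with its integral, the indices $i\neq *$ contribute

$$\epsilon^2\Big(\int_0^1\psi(z)\frac{dz}z+O(M^{-2})\Big)$$

to the left side of (7).

We first integrate over $(0,\infty)$, taking the four terms of $\kappa$ in order. If $q=s/s'\le1$, the integral is

$$\frac{1-q^2}8-\frac{q-q^2}8-\frac{1-q}6+\frac1{80}\Big(\ln q+\frac{10}3(1-q)\Big)=\frac{\ln q}{80}.$$

If $q=s'/s\le1$, it is

$$\frac{1-q^2}8+\frac{q-q^2}8-\frac{1-q^2}6+\frac1{80}\Big(1-q-\frac53(1-q^2)\Big)=\frac{1-q}{80}-\frac{(1-q)^2}{16}.$$

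In both cases it is at most $\frac1{80}\ln(s/s')$.

On the unit square, $\kappa$ is $4$-Lipschitz in $\omega'$. Hence $|\psi(z)|\le4|s-s'|/z$ for $z\ge1$, and

$$\int_0^1\psi(z)\frac{dz}z\le\frac1{80}\ln\frac s{s'}+4|s-s'|.$$

The index $*$ contributes $16\epsilon^2$ times

$$-\tfrac12(1+s)(s'-s)+(1+s')\big(1-\max(s,s')\big)-(1-s^2).$$

This expression is at most $-\frac54(s'^2-s^2)-\frac14|s-s'|$. Indeed, the gap equals $\frac14(s'-s)(1-s'+s)$ if $s'\ge s$, and $\frac14(s-s')(1-s+5s')$ otherwise. Adding the two contributions proves (7). $\square$

From now on, $\epsilon$ is an absolute constant, so small that $\|\mathbf a\|,\|\mathbf b\|\le\frac1{20}$, $|K_0|\le\frac18$, $V\ge-\frac14$, and the last term of (7) is at most $\frac18$.

### C. The Counting Stage

Let $k\ge2^{10}$ and $M=\lfloor k^{1/10}\rfloor$. Let $\mathcal E_2=\mathcal S\oplus\mathcal S^{\mathcal I}\oplus\mathbb R^{\mathcal I}$, with points $\mathbf x=(\mathbf X,(\mathbf U_i),\mathbf y)$. Orthogonal maps of $\mathcal H$ leave $\mathbf y$ fixed.

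**Lemma 6.** *There is an invariant, convex, $(C/M)$-Lipschitz and $(\ell/2)$-smooth function $F_2$ on $\mathcal E_2$, with $F_2\ge F_2(0)=0$, that has the following property. For every orthonormal sequence $(\boldsymbol\xi_t)_{-\infty<t\le k}$ there are $\mathbf x_t,\mathbf g_t\in\mathcal E_2$, $0\le t\le k$, such that:*

*(i) The first block $\mathbf X_t$ of $\mathbf x_t$ satisfies $\mathbf X_t\succeq0$ and $\mathbf X_t\boldsymbol\xi_t=0$.*

*(ii) $\|\mathbf g_t\|\le C/M$, and $F_2(\mathbf x)\ge F_2(\mathbf x_t)+\langle\mathbf g_t,\mathbf x-\mathbf x_t\rangle-C/M^2$ for all $\mathbf x$.*

*(iii) The residuals $\boldsymbol\zeta_t=\mathbf x_{t+1}-\mathbf x_t+\mathbf g_t-(\boldsymbol\xi_t\boldsymbol\xi_t^T,0,0)$ satisfy $\|\mathbf x_0\|+\sum_{t<k}\|\boldsymbol\zeta_t\|\le CM^4$.*

*(iv) $F_2(\mathbf x)\ge c\ln M-C-CMk^{-1/2}\|\mathbf x-\mathbf x_k\|$ for all $\mathbf x$.*

*Proof. Step 1: the function.* Put $\tau=M^2$, $T=kM/(M-1)$ and $s_t=1-t/T$, so that $s_k=1/M$. For $i$ active at $s_t$, put

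$$n_{i,t}=3\tau+\lceil T(z_i-s_t)\rceil\le2T.$$

With all coefficients evaluated at $s_t$, let $\boldsymbol\lambda_1=\mathbf a-2\mathbf b$, $\boldsymbol\lambda_2=\mathbf b-\mathbf a$ and $\boldsymbol\lambda_3=0$, and define

$$\begin{aligned}\Psi_t(\mathbf x)={}&\frac1\tau\sum_{m=1}^3S_{m\tau}\Big(\frac16\mathbf X+\sum_i\lambda_{m,i}\mathbf U_i\Big)+\frac1T\sum_{i\text{ active}}\dot a_iS_{n_{i,t}}(\mathbf U_i)\\&+\frac{\langle\dot{\boldsymbol\phi},\mathbf y\rangle}{\sqrt T}+V(s_t)-K(s_t,s_t)-\frac14.\end{aligned} \tag{8}$$

By Lemma 3, $\Psi_t$ is convex and invariant, with Lipschitz constant $O(\tau^{-1/2}+MT^{-1/2})=O(1/M)$. Set

$$\Phi=\max\{0,\Psi_0,\dots,\Psi_k\},\qquad F_2=\Phi^\sharp.$$

Since $\boldsymbol\phi(1)=0$, inequality (7) with $s'=1$ gives $\Psi_t(0)\le V(1)-K_0(s_t,1)-\frac18\le0$. Thus $F_2\ge F_2(0)=0$.

*Step 2: the reference points.* Let $\pi(j)$ interpolate linearly the values $1,\frac12,\frac16,0$ at $j=0,\tau,2\tau,3\tau$, and vanish afterwards.

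For active $i$, let $\pi_{i,t}(j)$ interpolate linearly the values $0,b_i(s_t),a_i(s_t)$ at $j=0,\tau,2\tau$. Let it equal $a_i(s_t)$ for $2\tau\le j<n_{i,t}$, and vanish afterwards. For inactive $i$, let $\pi_{i,t}=0$. Write $\boldsymbol\pi_t(j)=(\pi_{i,t}(j))_{i\in\mathcal I}$.

With $\mathbf P_{t,j}=\boldsymbol\xi_{t-1-j}\boldsymbol\xi_{t-1-j}^T$, define

$$\mathbf x_t=\Big(\sum_{j\ge0}\pi(j)\mathbf P_{t,j},\ \ \Big(\sum_{j\ge0}\pi_{i,t}(j)\mathbf P_{t,j}\Big)_{i\in\mathcal I},\ \ \sqrt T\,\boldsymbol\phi(s_t)\Big).$$

Property (i) is immediate. Replace each $S_n(\mathbf A)$ in (8) by $\sum_{j<n}\operatorname{tr}(\mathbf P_{t,j}\mathbf A)$. This gives an affine function $A_t\le\Psi_t$. Let $\mathbf g_t$ be its gradient, so that $\|\mathbf g_t\|\le C/M$.

*Step 3: proof of (ii).* We evaluate $\Psi_t$ at $\mathbf x_{t'}$, with primes referring to $s_{t'}$. The argument of $S_{m\tau}$ has eigenvalues

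$$\tfrac16\pi(j)+\langle\boldsymbol\lambda_m,\boldsymbol\pi_{t'}(j)\rangle,\qquad j\ge0,$$

and any remaining eigenvalues are zero.

For $0\le j<3\tau$ these values decrease, because the first term has slope at most $-\frac1{36\tau}$ and the second has slope at most $\frac6{400\tau}$. For $j\le2\tau$ they are at least $\frac1{36}-\frac3{400}>\frac1{50}$. For $j\ge3\tau$ they are at most $\frac3{400}$, and they are zero if $m=3$. Therefore $S_{m\tau}$ is the sum over $j<m\tau$, for each $m=1,2,3$.

The first sum in (8) now splits over three ranges of length $\tau$. The coefficients of $\pi$ on these ranges are $\frac12,\frac13,\frac16$, and its averages are $\frac34,\frac13,\frac1{12}$, up to $O(1/\tau)$. The coefficients of $\boldsymbol\pi_{t'}$ are $-\mathbf b$, $\mathbf b-\mathbf a$ and $0$. Its first two averages are $\mathbf b'/2$ and $(\mathbf a'+\mathbf b')/2$, again up to $O(1/\tau)$. So the first sum equals

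$$\tfrac12-\tfrac12\langle\mathbf a,\mathbf a'\rangle+\tfrac12\big(\langle\mathbf b,\mathbf a'\rangle-\langle\mathbf a,\mathbf b'\rangle\big)+O(M^{-2}). \tag{9}$$

The block $\mathbf U_i$ of $\mathbf x_{t'}$ has at most $n_{i,t'}$ nonzero eigenvalues, each at most $a_i'$. Hence the second sum in (8) is at most

$$\sum_i\dot a_ia_i'\big(z_i-\max(s_t,s_{t'})\big)+O(\tau M/T), \tag{10}$$

and $\tau M/T\le M^{-2}$. Combining (7), (9) and (10) gives

$$\Phi(\mathbf x_{t'})\le\tfrac14+V(s_{t'})+O(M^{-2}).$$

For $t'=t$, expressions (9) and (10) also give the corresponding sums in $A_t(\mathbf x_t)$, because only the first $2\tau$ of the $n_{i,t}$ selected eigenvalues can differ from $a_i$. Thus

$$A_t(\mathbf x_t)=\tfrac14+V(s_t)+O(M^{-2}).$$

Since $A_t\le\Phi$ and $\Phi-O(M^{-2})\le F_2\le\Phi$, property (ii) follows.

*Step 4: proof of (iii).* The first block of $\mathbf g_t$ has eigenvalues $\pi(j)-\pi(j+1)$. Hence the first block of $\boldsymbol\zeta_t$ is zero.

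Fix $i\in\mathcal I$. While $i$ is active, the first derivatives of $a_i,b_i,\phi_i$ are $O(1)$, and their second derivatives are $O(M)$. There are three cases for the $(\mathbf U_i,y_i)$ part of $\boldsymbol\zeta_t$.

- If $i$ is inactive at $s_{t+1}$, this part is zero.
- If $i$ becomes active at $s_{t+1}$, then $n_{i,t+1}\le3\tau+1$. Since $\phi_i(z_i)=0$, this part has norm $O(\sqrt\tau)=O(M)$. This case occurs at most once.
- If $i$ is active at $s_t$, then $n_{i,t+1}=n_{i,t}+1$. For $j<2\tau$, the eigenvalue of the residual along $\mathbf P_{t,j}$ is $\pi_{i,t+1}(j+1)-\pi_{i,t}(j+1)+\dot a_i/T=O(1/T)$. For $2\tau\le j<n_{i,t}$, it is $a_i(s_{t+1})-a_i(s_t)+\dot a_i/T=O(M/T^2)$. The other eigenvalues vanish, and the $y_i$ entry is $O(M/T^{3/2})$. So this part has norm $O(M/T)$.

Each index contributes $O(M)$ in total, and $|\mathcal I|\le M^3$. Also $\|\mathbf x_0\|=O(\sqrt\tau)$. This proves (iii).

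*Step 5: proof of (iv).* The two sums in (8) are nonnegative. Therefore, with $\mathbf y_k=\sqrt T\boldsymbol\phi(s_k)$,

$$\Psi_k(\mathbf x)\ge V(1/M)-K_0(s_k,s_k)-\tfrac14+T^{-1/2}\langle\dot{\boldsymbol\phi}(s_k),\mathbf y-\mathbf y_k\rangle.$$

Property (iv) follows from $\|\dot{\boldsymbol\phi}\|\le CM$ and Lemma 2. $\square$

### D. Proof of Theorem 1

Let $F=F_1+F_2$ on $\mathcal E=\mathcal E_1\oplus\mathcal E_2$, where the two functions share the block $\mathbf X$. Then $F$ is invariant, convex, $C$-Lipschitz and $\ell$-smooth, and $F\ge F(0)=0$.

*Step 1: orthonormal inputs.* Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$ be orthonormal, and consider

$$\boldsymbol\theta_0=0,\qquad\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\nabla F(\boldsymbol\theta_t)+\mathbf J\boldsymbol\xi_{t+1}. \tag{11}$$

Extend the inputs to an orthonormal sequence $(\boldsymbol\xi_t)_{t\le k}$ in $\mathcal H$, and put $\tilde{\boldsymbol\theta}_t=(\mathbf p(\boldsymbol\xi_t,\boldsymbol\xi_{t-1},\dots),\mathbf x_t)$. By Lemma 4(ii) and Lemma 6(i),

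$$\tilde{\boldsymbol\theta}_{t+1}=\tilde{\boldsymbol\theta}_t-\nabla F_1(\tilde{\boldsymbol\theta}_t)-\mathbf g_t+\mathbf J\boldsymbol\xi_{t+1}+\boldsymbol\zeta_t.$$

The difference $\mathbf e_t=\boldsymbol\theta_t-\tilde{\boldsymbol\theta}_t$ therefore satisfies $\mathbf e_{t+1}=\mathbf e_t-\boldsymbol\Delta_1-\boldsymbol\Delta_2-\boldsymbol\zeta_t$, where

$$\boldsymbol\Delta_1=\nabla F_1(\boldsymbol\theta_t)-\nabla F_1(\tilde{\boldsymbol\theta}_t),\qquad\boldsymbol\Delta_2=\nabla F_2(\boldsymbol\theta_t)-\mathbf g_t.$$

Lemma 1 gives $\langle\boldsymbol\Delta_1,\mathbf e_t\rangle\ge\|\boldsymbol\Delta_1\|^2$. Lemma 6(ii) and convexity give $\langle\boldsymbol\Delta_2,\mathbf e_t\rangle\ge-C/M^2$, and $\|\boldsymbol\Delta_2\|\le C/M$. Consequently,

$$\|\mathbf e_{t+1}\|\le\sqrt{\|\mathbf e_t\|^2+C/M^2}+\|\boldsymbol\zeta_t\|.$$

By induction, Lemma 6(iii) and $k\ge M^{10}$,

$$\|\mathbf e_k\|\le\|\mathbf e_0\|+\sum_{t<k}\|\boldsymbol\zeta_t\|+C\sqrt k/M=O(\sqrt k/M).$$

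Lemma 6(iv) now yields

$$F(\boldsymbol\theta_k)\ge c\ln k-C. \tag{12}$$

*Step 2: finite dimension.* Let $D=2k^4$. Let $\mathcal E_D\subset\mathcal E$ consist of the points whose tensors are supported on the first $D$ coordinates of $\mathcal H$. Its dimension is $d=O(k^{12})$.

If $\boldsymbol\theta\in\mathcal E_D$, invariance shows that $\nabla F(\boldsymbol\theta)$ is fixed by every permutation of the coordinates beyond $D$. An entry of the gradient with an index beyond $D$ thus equals infinitely many other entries, and vanishes by square-summability. So $\nabla F(\boldsymbol\theta)\in\mathcal E_D$. For inputs in $\mathbb R^D$, recursion (11) is therefore noisy gradient descent on the restriction of $F$ to $\mathcal E_D$. We take this restriction as the objective.

*Step 3: Gaussian inputs.* Now let the $\boldsymbol\xi_t$ be i.i.d. $\mathcal N(0,\mathbf I_D/D)$, and let $\boldsymbol\Xi$ be the matrix with columns $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$. Its polar factor $\mathbf O$ has orthonormal columns $\mathbf o_t$, and

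$$\mathbb E\|\boldsymbol\Xi-\mathbf O\|^2\le\mathbb E\|\boldsymbol\Xi^T\boldsymbol\Xi-\mathbf I\|^2=\frac{k(k+1)}D\le\frac1{k^2}.$$

By the Cauchy–Schwarz and Markov inequalities, $\sum_t\|\boldsymbol\xi_t-\mathbf o_t\|\le1$ with probability at least $1-1/k$. On this event, nonexpansiveness shows that the two input sequences lead to points at distance at most $C$. Since $F$ is $C$-Lipschitz, (12) still holds, with a larger $C$.

The covariance of $\mathbf J\boldsymbol\xi_t$ is a multiple of a projection. Its trace $c_1^2+c_2^2$ depends only on $\ell$. Rescaling as in Section IV proves the lower bound for $k\ge k_0$.

Finally, the minimizers of $F$ have bounded $\mathcal E_1$-components, by Lemma 4(i). For $t\ge1$, that component of $\boldsymbol\theta_t$ contains an independent Gaussian term. So $\nabla F(\boldsymbol\theta_t)\ne0$ with positive probability. $\square$

### E. Proof of Theorem 2

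After rescaling, we may assume that $B(N)=4N/\sigma_h^2$. Rescaling preserves the ratio of the two parts of $\sigma^2$. The hypothesis $NE_NB(N)\to\infty$ then gives $\mathbb E\|\mathbf w_t\|^2\to0$ and $\sigma^2\to4$.

Take $F$ and $\boldsymbol\Sigma$ from Theorem 1, with $\operatorname{tr}\boldsymbol\Sigma=1$. Write $\boldsymbol\Sigma=\frac1D\sum_{j=1}^D\mathbf u_j\mathbf u_j^T$ with orthonormal $\mathbf u_j$. For each $j$ and each sign, give $\lfloor N/(2D)\rfloor$ nodes the loss

$$f_n(\boldsymbol\theta)=F(\boldsymbol\theta)\pm\frac{\sqrt N}{\sigma_h}\langle\mathbf u_j,\boldsymbol\theta\rangle.$$

Give the remaining nodes the loss $F$. The average loss is $F$. Since $F$ is Lipschitz, part (a) holds for large $N$.

Update (2) becomes

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\bar h_t\nabla F(\boldsymbol\theta_t)-\mathbf n_t^{(N)}-\mathbf w_t,$$

where $\bar h_t$ is the average gain and $\mathbf n_t^{(N)}$ collects the linear terms. As $N\to\infty$, we have $\bar h_t\to1$ and $\mathbf w_t\to0$ in probability. By the central limit theorem, the independent vectors $\mathbf n_t^{(N)}$ converge in law to $\mathcal N(0,\boldsymbol\Sigma)$.

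Hence $(\boldsymbol\theta_1,\dots,\boldsymbol\theta_k)$ converges in law to the trajectory of Theorem 1. Both $F-F(\boldsymbol\theta^*)$ and $\|\nabla F\|^2$ are continuous and nonnegative, so

$$\liminf_{N\to\infty}\mathbb E[F(\boldsymbol\theta_k)]-F(\boldsymbol\theta^*)\ge c\ln k,\qquad\liminf_{N\to\infty}\mathbb E\|\nabla F(\boldsymbol\theta_t)\|^2>0\quad(1\le t\le k).$$

The first inequality gives the lower bound, and the second gives (4). $\square$

### F. Proof of Theorem 3

Given the past, $\boldsymbol\theta_{t+1}$ has mean $\boldsymbol\theta_t-\nabla F(\boldsymbol\theta_t)$ and total variance at most $\sigma^2$. By smoothness and Lemma 1, every square-integrable $\mathbf x$ determined by the past satisfies

$$\mathbb E[F(\boldsymbol\theta_{t+1})-F(\mathbf x)]\le\tfrac12\mathbb E\big[\|\boldsymbol\theta_t-\mathbf x\|^2-\|\boldsymbol\theta_{t+1}-\mathbf x\|^2\big]+\sigma^2. \tag{13}$$

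Let $G_t=\mathbb E[F(\boldsymbol\theta_t)]-F(\boldsymbol\theta^*)$, and let $\bar G_j$ be the average of $G_{k-j+1},\dots,G_k$. Summing (13) with $\mathbf x=\boldsymbol\theta^*$ gives $\bar G_k\le r_0^2/(2k)+\sigma^2$. By convexity, this proves the claim for the averaged iterate.

Summing (13) over the last $j$ steps with $\mathbf x=\boldsymbol\theta_{k-j}$ gives $\bar G_j\le G_{k-j}+\sigma^2$. Since $(j+1)\bar G_{j+1}=j\bar G_j+G_{k-j}$, it follows that $\bar G_j\le\bar G_{j+1}+\sigma^2/(j+1)$. Therefore

$$G_k=\bar G_1\le\frac{r_0^2}{2k}+\sigma^2\sum_{j=1}^k\frac1j\le\frac{r_0^2}{2k}+\sigma^2(1+\ln k).\qquad\square$$
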